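# Asymptotic Exponential Families and Exponential Families of Markov Kernels under Strong Ergodicity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Exponential families have been carried over to Markov chains in two ways. The first, begun by Ito and Amari [5] and generalized by Takeuchi and Barron [13], asks the likelihood of a long sample to have exponential form up to a small remainder. The second, due to Nakagawa and Kanaya [10] and Nagaoka [9], is an exact condition on the kernel.

Takeuchi and Nagaoka [14] proved that the two notions agree on a finite strongly connected graph. Their remainder is $o(n)$ uniformly over the strings whose statistic stays in a compact set, and their proof repeats closed loops. On a continuous state space, loops may have probability zero or may not exist. The earlier treatments of general state spaces that we know [4, 6] concern exact exponential forms.

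We determine when the equivalence holds on an arbitrary standard Borel space. Throughout, the kernels of the model are mutually absolutely continuous with a reference kernel $w$ that has a stationary distribution. The deciding property is *strong ergodicity* of $w$, that is, the absence of nontrivial almost invariant sets. All positive Harris chains and all $\alpha$-mixing chains have it.

* If $w$ is strongly ergodic, the equivalence holds without moment conditions, mixing rates or regularity in the parameter (Theorem 1). The remainder may be $o(n)$ outside an exponentially unlikely event, or $o_P(\sqrt n)$, or satisfy an intermediate condition. The natural parameter may vary with $n$.
* If $w$ is ergodic and not deterministic, strong ergodicity is also necessary. Without it, the equivalence fails for a three-point model, even with remainders that diverge as slowly as we please. For any ergodic nondeterministic $w$, the order $\sqrt n$ cannot be increased (Theorem 2).

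The proof of Theorem 1 shows that certain additive functionals are coboundaries. For tight sums, results of this kind go back to Schmidt [12]; see [3] for uniformly elliptic chains. The closest work is that of Brown, Rosenthal and Zhou [2], who use conditional characteristic functions to obtain a martingale decomposition from tightness on the scale $\sqrt n$. We therefore claim no novelty for the probabilistic content of the $o_P(\sqrt n)$ case on Harris chains. The condition of [14] lives on the scale $n$ and gives no such tightness. We treat all scales together by perturbing the chain while preserving its stationary distribution, in the spirit of Hájek's convolution theorem and Bahadur's bound.

## 2 Exponential Family of Markov Kernels

Let $\mathcal X$ be a standard Borel space, and let $w$ be a Markov kernel on it with stationary distribution $\pi$. Let $(X_t)_{t\in\mathbb Z}$ be the stationary chain, with law $P$, expectation $E$, past $\mathcal F_{\le t}$ and future $\mathcal F_{\ge t}$. All sets and functions are measurable. Identities between functions on $\mathcal X^2$ are meant almost surely for $(X_0,X_1)$. Put

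$$S_nf=\sum_{t=1}^n f(X_{t-1},X_t),\qquad \nabla K(x,y)=K(y)-K(x),$$

and let $\mathcal N$ be the linear space of functions $\nabla K-\psi$ with $K:\mathcal X\to\mathbb R$ and $\psi\in\mathbb R$. For such a function $f$, the sequence $S_nf+n\psi=K(X_n)-K(X_0)$ is tight.

A *model over $w$* is a family $\mathcal M=\{w_\theta:\theta\in\Theta\}$ of Markov kernels

$$w_\theta(x,dy)=e^{f_\theta(x,y)}w(x,dy),$$

where $\Theta$ is any nonempty set and each $f_\theta$ is real valued. The kernel $w$ need not belong to $\mathcal M$, and the $w_\theta$ need not be recurrent. We call $\mathcal M$ *exponential with natural parameter* $\lambda:\Theta\to\mathbb R^m$ if

$$f_\theta=C+\lambda(\theta)\cdot\boldsymbol F+\nabla K_\theta-\psi(\theta)\qquad(\theta\in\Theta)\tag{1}$$

for some $C:\mathcal X^2\to\mathbb R$, $\boldsymbol F:\mathcal X^2\to\mathbb R^m$, $K_\theta$ and $\psi$. It is *exponential of order $m$* if this holds for some $\lambda:\Theta\to\mathbb R^m$. For a finite strongly connected graph, $\Theta=\mathbb R^m$ and $\lambda(\theta)=\theta$, this is the e-family of [9, 14].

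As in [9], the notion is affine.

**Lemma 1** (a) $\mathcal M$ is exponential of order $m$ iff, for any $m+2$ points $\theta_i$, there is a nonzero vector $(c_i)$ with $\sum c_i=0$ and $\sum c_if_{\theta_i}\in\mathcal N$.

(b) $\mathcal M$ is exponential with natural parameter $\lambda$ iff every finite sum $\sum c_if_{\theta_i}$ with $\sum c_i=0$ and $\sum c_i\lambda(\theta_i)=0$ lies in $\mathcal N$.

*Proof:* Equation (1) says that one affine map on $\mathbb R^m$ sends each $\lambda(\theta)$ to the class of $f_\theta$ modulo $\mathcal N$. For a given $\lambda$, such a map exists iff every affine relation among the $\lambda(\theta)$ holds among these classes. A suitable $\lambda$ exists iff the affine hull of the classes has dimension at most $m$. ∎

## 3 Asymptotic Exponential Family

The log-likelihood ratio of $w_\theta$ to $w$, given $X_0$, is $S_nf_\theta$. An *expansion of order $m$* at time $n$ is a decomposition

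$$S_nf_\theta=\lambda_n(\theta)\cdot\boldsymbol V_n+C_n+a_{n,\theta}(X_0)+b_{n,\theta}(X_n)+U_{n,\theta}.\tag{2}$$

Here $\lambda_n:\Theta\to\mathbb R^m$, the statistics $\boldsymbol V_n$ and $C_n$ are functions of $X_0,\dots,X_n$, and the boundary terms $a_{n,\theta},b_{n,\theta}$ are arbitrary real functions. The usual term $-n\psi(\theta)$ is part of $a_{n,\theta}$.

We call $\mathcal M$ a *weak asymptotic exponential family of order $m$* if every finite $\Theta_0\subset\Theta$ admits $\kappa>0$ with the following property. For every $\varepsilon>0$ there are arbitrarily large $n$, each with a number $r\in[\sqrt n,n]$ and an expansion (2), such that

$$P\Big(\max_{\theta\in\Theta_0}|U_{n,\theta}|>\varepsilon r\Big)\le\exp(-\kappa r^2/n).\tag{3}$$

If we can always take $\lambda_n=\lambda$, we say that the natural parameter is $\lambda$. Each of the following conditions is sufficient, with $r=\sqrt n$ and $r=n$ respectively.

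**(A)** $U_{n,\theta}=o_P(\sqrt n)$ for every $\theta$.

**(B)** There are events $\Omega_n$, with $P(\Omega_n^c)$ decaying exponentially, such that $\sup_{\Omega_n}|U_{n,\theta}|=o(n)$ for every $\theta$.

*Remark:* In Section 4 of [14], the statistic is a linear function of the Markov type, and the remainder is uniformly $o(n)$ when that statistic lies in a compact set $L$. Take $w$ in the model and let $L$ be a neighborhood of the stationary mean. The other strings then have exponentially small total probability, so this is a case of (B).

### Some Properties of Strongly Ergodic Kernels

For $0<\varepsilon\le1/2$, put

$$\phi(\varepsilon)=\inf\{P(X_0\in A,\,X_1\notin A):\ \varepsilon\le\pi(A)\le1-\varepsilon\},$$

with $\inf\emptyset=1$. Borrowing the term used for group actions [8], we call $w$ *strongly ergodic* if $\phi(\varepsilon)>0$ for all $\varepsilon$. The chain is *$\alpha$-mixing* if

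$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{\le0},\ B\in\mathcal F_{\ge k}\}\to0 .$$

Suppose that the Cesàro means of $P(X_0\in A,X_t\notin A)$ converge to $\pi(A)(1-\pi(A))$ uniformly in $A$. Then $w$ is strongly ergodic, because the $t$-th term is at most $tP(X_0\in A,X_1\notin A)$. This covers $\alpha$-mixing chains and positive Harris chains, periodic or not. In particular, any model with strictly positive transition densities relative to one probability measure is a model over a strongly ergodic i.i.d. kernel.

The next lemma is a version of Rosenblatt's link between uniform ergodicity and strong mixing [11]. We prove the form that we need.

**Lemma 2** Let $w$ be strongly ergodic. There are $d\ge1$ and $\tau:\mathcal X\to\mathbb Z/d\mathbb Z$ with $\tau(X_1)=\tau(X_0)+1$ a.s. and with the following property. Under each $P_i=P(\,\cdot\mid\tau(X_0)=i)$, the blocks $Y_t=(X_{d(t-1)},\dots,X_{dt})$ form a stationary $\alpha$-mixing Markov chain.

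*Proof:* Write Lim for the limit along a fixed free ultrafilter on $\mathbb N$. Consider the sequences of sets $A=(A_j)$ such that, for every $t\in\mathbb Z$, some sets $A_j^t$ satisfy

$$\operatorname{Lim}P(\{X_0\in A_j\}\,\triangle\,\{X_t\in A_j^t\})=0 .$$

Put $\mu(A)=\operatorname{Lim}\pi(A_j)$. Modulo $\mu$-null sequences, they form a Boolean algebra $\mathfrak A$. By stationarity, $TA=(A_j^1)$ is a $\mu$-preserving automorphism of $\mathfrak A$. Moreover,

$$\mu(TA\setminus A)=\operatorname{Lim}P(X_0\in A_j,X_1\notin A_j)\ge\phi(\varepsilon)\quad\text{if }\varepsilon<\mu(A)<1-\varepsilon.\tag{4}$$

Let $0<\mu(A)\le1/4$ and $W_l=A\cup\dots\cup T^{l-1}A$. The increments $\mu(W_{l+1})-\mu(W_l)=\mu(TW_l\setminus W_l)$ are at most $\mu(A)$ and tend to zero. By (4), $\mu(W_l)\to1$. Hence some $\mu(W_l)$ lies in $(1/4,1/2]$, and (4) gives $\mu(A)\ge\phi(1/4)$. Thus $\mathfrak A$ is finite. By (4) again, $T$ permutes its atoms in one cycle, say of length $d$.

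Representatives of the atoms give maps $\tau_j:\mathcal X\to\mathbb Z/d\mathbb Z$ with $P(\tau_j(X_1)\ne\tau_j(X_0)+1)\to0$ along a subsequence. As $j,l\to\infty$ along it, the level sets of $\tau_j-\tau_l$ become almost invariant, so one of them has measure tending to 1. After thinning the subsequence and adding constants, $\pi(\tau_j\ne\tau_{j+1})\le2^{-j}$. The a.e. limit $\tau$ satisfies $\tau(X_1)=\tau(X_0)+1$. Its level sets have measure $1/d$ and, viewed as constant sequences, are the atoms of $\mathfrak A$.

Let $\mathcal G$ be the set of real $g$ with $|g|\le1$ and mean zero on each level set of $\tau$. We claim that $\sup_{g\in\mathcal G}\|w^ng\|\to0$, with the norm of $L^2(\pi)$. Otherwise $\|w^{n_j}g_j\|\ge c>0$ for some $g_j\in\mathcal G$ and $n_j\to\infty$. The numbers $\|w^sg_j\|^2$ are nonincreasing in $s$ and lie in $[0,1]$. So there are windows $[s_j-l_j,s_j+l_j]\subset[0,n_j]$, with $l_j\to\infty$, over which their decrease tends to zero.

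Put $u_j^t=w^{s_j-t}g_j$. Since $u_j^t(X_t)$ is a martingale in $t$, we get $u_j^t(X_t)-u_j^0(X_0)\to0$ in $L^2$ for each $t$. Hence $(\{u_j^0>y\})_j\in\mathfrak A$ at every continuity point of the monotone function $y\mapsto\operatorname{Lim}\pi(u_j^0>y)$. A fine grid of such points shows that, along the ultrafilter, $u_j^0$ is arbitrarily close to a function of $\tau$. But $u_j^0$ is orthogonal to all such functions, and $\|u_j^0\|\ge c$. This proves the claim.

Finally, let $A\in\mathcal F_{\le0}$ and $B\in\mathcal F_{\ge dk}$. Their covariance under $P_i$ is $E_i[1_A\,w^{dk}g(X_0)]$, where

$$g=\big(P(B\mid X_{dk}=\cdot)-P_i(B)\big)1_{\{\tau=i\}}\in\mathcal G .$$

It therefore tends to zero uniformly in $A$ and $B$. ∎

## 4 Equivalence of the Two Notions

We can now state the main theorem.

**Theorem 1** Let $w$ be strongly ergodic, let $\mathcal M$ be a model over $w$, and let $m\ge0$. The following are equivalent.

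1. $\mathcal M$ is exponential of order $m$.
2. There are expansions (2) of order $m$ for all $n$ in which $\lambda_n$ does not depend on $n$, $a_{n,\theta}=-n\psi(\theta)$, $b_{n,\theta}=0$, and $(U_{n,\theta})_n$ is tight for each $\theta$.
3. $\mathcal M$ is a weak asymptotic exponential family of order $m$.

They remain equivalent if the same natural parameter $\lambda$ is prescribed in all three.

The proof takes five lemmas. The first shows that, for $f\notin\mathcal N$, a long sum cannot be split between its two endpoints.

**Lemma 3** Let the chain be $\alpha$-mixing, and let $f\notin\mathcal N$. There is $\eta_0>0$ such that, for all large $k$ and all functions $a,b$,

$$P\big(S_kf\ne a(X_0)+b(X_k)\big)>\eta_0 .$$

*Proof:* Let $Y$ be $\mathcal F_{\le s}$-measurable and $Y'$ be $\mathcal F_{\ge s+k}$-measurable, with $P(Y\ne Y')\le\eta$. Then a median $c$ of $Y$ satisfies

$$P(Y\ne c)\le8(\eta+\alpha(k)).\tag{5}$$

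Indeed, we may assume $\eta\le1/4$, so that $P(Y'\ge c)\ge1/4$. Then $\eta\ge P(Y<c,\,Y'\ge c)\ge P(Y<c)/4-\alpha(k)$, and $P(Y>c)$ is bounded in the same way.

Suppose the lemma fails. Then $S_{k_j}f=a_j(X_0)+b_j(X_{k_j})$ with probability tending to 1, for some $k_j\to\infty$. Subtract the same identity shifted by one step. With probability tending to 1,

$$(f+\nabla a_j)(X_0,X_1)=(f-\nabla b_j)(X_{k_j},X_{k_j+1}).$$

By (5), $f+\nabla a_j$ equals a constant $c_j$ outside a set of probability $\beta_j\to0$.

Choose $l_j$ with $\alpha(l_j)\le2^{-j}$, and pass to a subsequence of the $a_j$ for which $l_j(\beta_j+\beta_{j+1})\le2^{-j}$. The function $\Delta_j=a_{j+1}-a_j$ satisfies

$$\Delta_j(X_0)=\Delta_j(X_{l_j})-l_j(c_{j+1}-c_j)$$

outside an event of probability at most $2^{-j}$. By (5), after adding constants to the $a_j$, we have $\pi(\Delta_j\ne0)\le16\cdot2^{-j}$. So for a.e. $x$, the value $a_j(x)$ is eventually equal to some $a(x)$. By the Borel–Cantelli lemma, almost surely $f+\nabla a=c_j$ for all large $j$. Hence $c_j$ is eventually constant and $f\in\mathcal N$, a contradiction. ∎

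Mixing without a rate gives no spectral gap, but it gives one on a large event. The maximality argument below is adapted from Marrakchi [8] (see also [7]), and the passage from sets to functions is Cheeger's argument.

**Lemma 4** Let $\alpha(k)\le\beta\le1/48$, and let $G_0\in\sigma(X_0,\dots,X_k)$ satisfy $P(G_0^c)\le\beta$. There is $G\subset G_0$ in the same $\sigma$-field, with $P(G^c)\le25\beta$, such that

$$\inf_cE\big[|u(X_0)-c|^p+|v(X_k)-c|^p;\,G\big]\le128\,E\big[|u(X_0)-v(X_k)|^p;\,G\big].\tag{6}$$

This holds with $p=1$ for all real $u,v$, and with $p=2$ for all bounded complex $u,v$.

*Proof:* For a pair of sets $A=(A_0,A_1)$, put

$$|A|=\pi(A_0)+\pi(A_1),\qquad\partial A=\{1_{A_0}(X_0)\ne1_{A_1}(X_k)\}.$$

Set operations on pairs are componentwise. If $|A|\le3/2$, then

$$P(\partial A\cap G_0)\ge|A|-2\pi(A_0)\pi(A_1)-3\beta\ge|A|/4-3\beta .$$

Call $A$ *sparse* if $|A|\le3/2$ and $P(\partial A\cap G_0)\le|A|/8$. A sparse pair has $|A|\le24\beta\le1/2$. The empty pair is sparse, and so is the union of an increasing sequence of sparse pairs. By exhaustion there is a sparse pair $R$ that is maximal up to null sets. Put

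$$G=G_0\cap\{X_0\notin R_0,\ X_k\notin R_1\}.$$

Then $P(G^c)\le25\beta$. If $A$ is disjoint from $R$ and $|A|\le1$, we have

$$P(\partial A\cap G)\ge|A|/8.\tag{7}$$

Otherwise the inclusion $\partial(A\cup R)\cap G_0\subset(\partial R\cap G_0)\cup(\partial A\cap G)$ would make $A\cup R$ a strictly larger sparse pair.

Regard a real pair $(u,v)$ as one function on the complement of $R$ in two disjoint copies of $\mathcal X$, and subtract a median. For $s>0$, the sets where this function is above $s$ or below $-s$ each have size at most 1. Applying (7) to them and integrating over $s$ gives

$$E[|u(X_0)|+|v(X_k)|;G]\le8E[|u(X_0)-v(X_k)|;G].$$

This proves the case $p=1$. For bounded $u,v$, apply this inequality to $(u|u|,v|v|)$, which also has median zero. With $I=E[u(X_0)^2+v(X_k)^2;G]$, the Cauchy–Schwarz inequality gives

$$I\le8\sqrt{2I}\;E[|u(X_0)-v(X_k)|^2;G]^{1/2}.$$

This is the real case of $p=2$. The complex case follows by adding real and imaginary parts. ∎

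Next we find a perturbation that preserves $\pi$ and is correlated with a given sum.

**Lemma 5** Let the chain be $\alpha$-mixing, let $f\notin\mathcal N$ be a linear combination of $f_1,\dots,f_l$, and let $\eta>0$. There are $k,M\ge1$, an event $G$ and a real random variable $H$, both determined by $X_0,\dots,X_k$, such that:

(a) $P(G^c)\le\eta$, (6) holds, and $|S_kf_i|\le M$ on $G$ for all $i$;

(b) $|H|\le1_G$ and $E[H\mid X_0]=E[H\mid X_k]=0$;

(c) $E[HS_kf]\ne0$.

*Proof:* Take $\eta_0$ from Lemma 3 and put $\beta=\min(\eta,\eta_0,1)/48$. Choose $k$ so large that Lemma 3 applies and $\alpha(k)\le\beta$. Choose $M$ so that $G_0=\{\max_i|S_kf_i|\le M\}$ has probability at least $1-\beta$. Lemma 4 gives $G$ satisfying (a).

Consider the pairs $(u,v)$ for which $u(X_0)$ and $v(X_k)$ are integrable on $G$, modulo common constants. By (6) with $p=1$, the map $(u,v)\mapsto u(X_0)-v(X_k)$ is bounded below on this Banach space. Its range is therefore closed in $L^1(G)$. By Lemma 3, the range does not contain $S_kf$. The Hahn–Banach theorem gives $H\in L^\infty(G)$ of norm one that annihilates the range but not $S_kf$. Extend $H$ by zero outside $G$. ∎

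Let $H_t$ and $G_t$ be the copies of $H$ and $G$ on the block $X_{k(t-1)},\dots,X_{kt}$. For $|\delta|\le1/2$, put

$$L_N=\prod_{t=1}^N(1+\delta H_t).$$

By (b) and the Markov property,

$$EL_N=1,\qquad EL_N^2\le e^{N\delta^2}.\tag{8}$$

The following estimate says that the density $L_N$ approximately translates the law of an additive functional. No integrability is needed outside $G$.

**Lemma 6** Let $k,M,G,H$ satisfy (a) and (b) of Lemma 5. Let $g$ satisfy $|S_kg|\le M$ on $G$, and put $\gamma=E[HS_kg]$. Let $Z=A+S_{kN}g+B$, where $A$ is $\mathcal F_{\le0}$-measurable and $B$ is $\mathcal F_{\ge kN}$-measurable, both real. Then for all $\xi\in\mathbb R$ and $|\delta|\le1/2$,

$$\big|E[L_Ne^{i\xi Z}]-e^{iN\delta\xi\gamma}Ee^{i\xi Z}\big|\le2\eta|N\delta\xi\gamma|+C_M|\delta|(1+N\xi^2),\tag{9}$$

where $C_M$ depends only on $M$.

*Proof:* All $O(\cdot)$ constants depend only on $M$. Note that $|\gamma|\le M$. Let $D_t$ be the sum of $g$ over the $t$-th block. For $0\le t\le N$, put

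$$u_t=E\big[L_te^{i\xi(A+D_1+\dots+D_t)}\mid X_{kt}\big],\qquad v_t=E\big[e^{i\xi(D_{t+1}+\dots+D_N+B)}\mid X_{kt}\big].$$

The Markov property gives

$$u_t=E[(1+\delta H_t)e^{i\xi D_t}u_{t-1}\mid X_{kt}],\qquad v_{t-1}=E[e^{i\xi D_t}v_t\mid X_{k(t-1)}].$$

Under $Q_t=(1+\delta H_t)P$, both ends of the $t$-th block have law $\pi$, and $u_t$ is the conditional expectation of $e^{i\xi D_t}u_{t-1}$ given $X_{kt}$. Hence $|u_t|\le1$, and clearly $|v_t|\le1$. Since $P\le2Q_t$, orthogonality gives

$$E|u_t-e^{i\xi D_t}u_{t-1}|^2\le2\big(E|u_{t-1}|^2-E|u_t|^2\big),$$

$$E|v_{t-1}-e^{i\xi D_t}v_t|^2=E|v_t|^2-E|v_{t-1}|^2 .$$

Let $q_t$ be $\xi^2$ plus the sum of the two left sides. The right sides telescope, so

$$\sum_{t=1}^Nq_t\le3+N\xi^2.\tag{10}$$

On $G_t$ we have $|e^{i\xi D_t}-1|\le M|\xi|$. Apply (6) with $p=2$ to $(u_{t-1},u_t)$ and to $(v_{t-1},v_t)$. We obtain constants $\hat u_t,\hat v_t$, which may be taken in the closed unit disc, such that

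$$E\big[|u_{t-1}-\hat u_t|^2+|v_t-\hat v_t|^2;\,G_t\big]=O(q_t).\tag{11}$$

Put $m_t=E[L_te^{i\xi Z}]$, so that $|m_t|\le1$. By the Markov property,

$$m_{t-1}=E[u_{t-1}e^{i\xi D_t}v_t],\qquad m_t-m_{t-1}=\delta E[H_tu_{t-1}e^{i\xi D_t}v_t].$$

Splitting the first expectation according to $G_t$ and using (11), we get

$$|m_{t-1}-\hat u_t\hat v_t|\le2\eta+O(\sqrt{q_t}).\tag{12}$$

For the second, recall that $H_t$ is orthogonal to every bounded function of either endpoint. Therefore

$$E[H_tu_{t-1}v_t]=E[H_t(u_{t-1}-\hat u_t)(v_t-\hat v_t)]=O(q_t).$$

Since $H_t$ vanishes outside $G_t$ and $|\xi|\sqrt{q_t}\le q_t$, we also have

$$E[H_tu_{t-1}(e^{i\xi D_t}-1)v_t]=i\xi E[H_tD_tu_{t-1}v_t]+O(\xi^2)=i\xi\gamma\,\hat u_t\hat v_t+O(q_t).$$

Combining these two formulas with (12) and $e^{i\delta\xi\gamma}=1+i\delta\xi\gamma+O(\delta^2\xi^2)$ gives

$$|m_t-e^{i\delta\xi\gamma}m_{t-1}|\le2\eta|\delta\xi\gamma|+O(|\delta|q_t).$$

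Summing over $t$ and using (10) proves (9). ∎

The last lemma takes the place of the loop argument of [14].

**Lemma 7** Let $w$ be strongly ergodic, let $\boldsymbol f=(f_1,\dots,f_l)$, and let $\boldsymbol c_j\to\boldsymbol c$ be vectors of $\ell^1$-norm one. Let

$$Z_j=A_j+S_{n_j}(\boldsymbol c_j\cdot\boldsymbol f)+B_j,$$

where $A_j$ is $\mathcal F_{\le0}$-measurable and $B_j$ is $\mathcal F_{\ge n_j}$-measurable, both real. Suppose that $n_j\to\infty$, $\varepsilon_j\to0$, $\sqrt{n_j}\le r_j=O(n_j)$, $\kappa>0$, and

$$P(|Z_j|>\varepsilon_jr_j)\le\exp(-\kappa r_j^2/n_j).\tag{13}$$

Then $f=\boldsymbol c\cdot\boldsymbol f$ belongs to $\mathcal N$.

*Proof:* First let the chain be $\alpha$-mixing, and suppose $f\notin\mathcal N$. Put $p=1-e^{-\kappa/4}$. Choose an integer $J\ge5/p$ and put $\eta=1/(2J^2)$. Take $k,M,G,H$ from Lemma 5. Then $\gamma_j=E[HS_k(\boldsymbol c_j\cdot\boldsymbol f)]$ has a nonzero limit.

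Enlarging $\varepsilon_j$ if necessary, assume $\varepsilon_j\ge1/r_j$. Put $\rho_j=\sqrt{\varepsilon_j}\,r_j$, so that $\rho_j\to\infty$. Let $N_j=\lfloor n_j/k\rfloor$, and absorb the last $n_j-kN_j$ summands into $B_j$. Fix $\nu\in\{1,\dots,J\}$, and let $Q_{j,\nu}$ be the probability with density $L_{N_j}$ for

$$\delta_j=\frac{\nu\rho_j}{N_j\gamma_j}.$$

Here $\delta_j\to0$ and $N_j\delta_j^2=o(r_j^2/n_j)$. By (8), (13) and the Cauchy–Schwarz inequality, for large $j$,

$$Q_{j,\nu}(|Z_j|>\varepsilon_jr_j)\le\exp\Big(\frac{N_j\delta_j^2}{2}-\frac{\kappa r_j^2}{2n_j}\Big)\le1-p .$$

Let $\varphi(z)=e^{-z^2/2}$. Since $\varepsilon_jr_j/\rho_j\to0$, it follows that

$$\liminf_jE_{Q_{j,\nu}}\varphi(Z_j/\rho_j)\ge p.$$

Now apply (9) with $\xi=s/\rho_j$. The phase $N_j\delta_j\xi\gamma_j$ equals $\nu s$. The last term of (9) is at most $(1+s^2)\,o(1)$ uniformly in $s$, because $|\delta_j|N_j/\rho_j^2=\nu/(|\gamma_j|\rho_j)\to0$. Averaging over a standard normal $s$ gives

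$$\big|E_{Q_{j,\nu}}\varphi(Z_j/\rho_j)-E\varphi(Z_j/\rho_j+\nu)\big|\le2\eta\nu+o(1).$$

Summing over $\nu$, we obtain

$$\liminf_jE\sum_{\nu=1}^J\varphi(Z_j/\rho_j+\nu)\ge Jp-2\eta J^2\ge4 .$$

But $\sum_{\nu\in\mathbb Z}\varphi(z+\nu)\le1+\sqrt{2\pi}<4$ for every $z$. This contradiction settles the $\alpha$-mixing case.

In general, take $d$ and $\tau$ from Lemma 2. Since $P$ is the average of the $P_i$, one of them satisfies (13) along a subsequence. After adding a constant to $\tau$, we may assume it is $P_0$. Apply the case just proved to the block chain $(Y_t)$, with each $f_i$ summed over a block, with $\lfloor n_j/d\rfloor$ steps, and with $\kappa/(2d)$ in place of $\kappa$. The leftover summands again go into $B_j$. We obtain a function $\tilde K$ and a constant $\psi$ such that

$$S_df=\tilde K(Y_1)-\tilde K(Y_0)-\psi\qquad P_0\text{-a.s.}$$

For $0\le i\le d$, put

$$W_i=\tilde K(Y_0)+S_if+\frac{i\psi}{d}=\tilde K(Y_2)-(S_{2d}f-S_if)-2\psi+\frac{i\psi}{d}.$$

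The first expression is $\mathcal F_{\le i}$-measurable and the second is $\mathcal F_{\ge i}$-measurable. So $W_i$ is conditionally independent of itself given $X_i$, which means $W_i=K_i(X_i)$ for some $K_i$. Since $W_0=\tilde K(Y_0)$ and $W_d=\tilde K(Y_1)$, we can take $K_d=K_0$.

Define $K=K_i$ on $\{\tau=i\}$. Then $f=\nabla K-\psi/d$ at $(X_i,X_{i+1})$, $P_0$-a.s., for $0\le i<d$. The laws of these $d$ pairs average to the law of $(X_0,X_1)$ under $P$. Hence $f\in\mathcal N$. ∎

*Proof of Theorem 1:* Summing (1) along a path gives statement 2, with $U_{n,\theta}=K_\theta(X_n)-K_\theta(X_0)$. Statement 2 implies (A), and hence statement 3.

Assume statement 3, and take any $m+2$ points $\theta_i$. Choose $n_j\to\infty$, numbers $r_j$ and expansions satisfying (3) for these points with $\varepsilon=1/j$. There are vectors $\boldsymbol c_j$ of $\ell^1$-norm one with

$$\sum_ic_{j,i}=0,\qquad\sum_ic_{j,i}\lambda_{n_j}(\theta_i)=0,$$

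since these are $m+1$ linear equations in $m+2$ unknowns. Pass to a subsequence on which $\boldsymbol c_j\to\boldsymbol c$.

In $Z_j=\sum_ic_{j,i}U_{n_j,\theta_i}$, the statistics $\boldsymbol V_{n_j}$ and $C_{n_j}$ cancel. So $Z_j$ has the form required in Lemma 7 and satisfies (13). Thus $\sum c_if_{\theta_i}\in\mathcal N$, where $\boldsymbol c\ne0$ and $\sum c_i=0$. Lemma 1(a) gives statement 1.

If $\lambda$ is prescribed, apply the same argument to any normalized affine relation $\boldsymbol c$ among finitely many $\lambda(\theta_i)$, with $\boldsymbol c_j=\boldsymbol c$. Then use Lemma 1(b). ∎

## 5 Necessity of the Assumptions

Let $\Gamma$ be the set of $x$ for which $w(x,\cdot)$ is not a point mass. Call $w$ *deterministic* if $\pi(\Gamma)=0$. In that case every $f_\theta$ vanishes, so all models are trivial. Call $w$ *ergodic* if the stationary process $(X_t)$ is ergodic.

**Theorem 2** Let $w$ be ergodic and not deterministic. In each case below, there are $m\in\{0,1\}$ and a model over $w$, indexed by three points, that is not exponential of order $m$ but has the stated expansions of order $m$.

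(a) Suppose that $w$ is not strongly ergodic, and let $0<\rho_n\to\infty$. The model has expansions satisfying (B). It also has expansions with $a_{n,\theta}=-n\psi(\theta)$, $b_{n,\theta}=0$ and $U_{n,\theta}=o_P(\rho_n)$.

(b) With no further assumption on $w$, the model has expansions such that, for some $c>0$ and all $n\ge1$ and $r>0$,

$$P\big(\max_\theta|U_{n,\theta}|>r\big)\le2\exp(-cr^2/n).$$

Thus, for an ergodic nondeterministic $w$, *the two notions agree for all models over $w$ and all orders iff $w$ is strongly ergodic*. This is so whether the asymptotic notion is defined by (3), by (A) or by (B). Part (b) shows that $o_P(\sqrt n)$ cannot be replaced by $O_P(\sqrt n)$, and that $\kappa$ in (3) cannot be allowed to depend on $\varepsilon$.

We first realize a given additive functional as the remainder of a model of normalized kernels.

**Lemma 8** Let $w$ be ergodic and not deterministic. Let $h\notin\mathcal N$ satisfy $Ee^{S_nh}\le e^n$ for all $n$. There are $m\in\{0,1\}$ and a model over $w$, indexed by $\{-1,0,1\}$, that is not exponential of order $m$ but satisfies

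$$f_\theta=\lambda(\theta)\cdot\boldsymbol F+\sigma_\theta h+\nabla K_\theta-\psi(\theta)\tag{14}$$

with $\lambda(\theta)\in\mathbb R^m$ and $\sigma_\theta\in\mathbb R$.

*Proof:* Put

$$g(x)=\sum_{t\ge0}3^{-t}E\big[e^{S_th}1_\Gamma(X_t)\mid X_0=x\big],\qquad u(x,y)=\frac{e^{h(x,y)}g(y)}{3g(x)}.$$

The function $g$ is integrable by the moment bound, and positive a.e. by ergodicity. For a.e. $x$,

$$\int u(x,y)\,w(x,dy)=1-\frac{1_\Gamma(x)}{g(x)}.$$

Fix a Borel injection $\chi:\mathcal X\to[0,1]$, and put

$$I_\pm(x,s)=\int\sqrt{u(x,y)}\,e^{\pm s\chi(y)}\,w(x,dy).$$

Outside $\Gamma$ we have $I_+I_-=1$, and we put $s(x)=0$. On $\Gamma$, the product

$$I_+I_-=\iint\sqrt{u(x,y)u(x,y')}\,\cosh\big(s(\chi(y)-\chi(y'))\big)\,w(x,dy)\,w(x,dy')$$

is at most 1 at $s=0$, by Jensen's inequality. For $s\ge0$ it increases strictly and continuously to infinity. So it equals 1 at a unique $s(x)\ge0$, which is measurable in $x$. Define $f_0=0$ and

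$$f_{\pm1}(x,y)=\tfrac12\log u(x,y)\pm s(x)\chi(y)-\log I_\pm(x,s(x)),$$

with the value zero on the exceptional null set. These functions define Markov kernels, and

$$f_1+f_{-1}=h+\nabla\log g-\log3 .$$

If $f_1$ and $f_{-1}$ are linearly independent modulo $\mathcal N$, the model is not exponential of order 1. In this case (14) holds with $F=f_1$, $\lambda(\theta)=\theta$, $\sigma_{-1}=1$ and $\sigma_0=\sigma_1=0$.

Otherwise both are multiples of $h$ modulo $\mathcal N$, and at least one lies outside $\mathcal N$. Then the model is not exponential of order 0, and (14) holds with $m=0$. ∎

*Proof of Theorem 2:* (a) We use the classical device of a series of coboundaries. We may assume $\rho_n\le n$. Choose $n_1<n_2<\cdots$ such that $\rho_n\ge j3^j$ for $n\ge n_j$. Since $w$ is not strongly ergodic, there are $\varepsilon>0$ and sets $A_j$ with $\varepsilon\le\pi(A_j)\le1-\varepsilon$ and

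$$q_j:=P\big(1_{A_j}(X_0)\ne1_{A_j}(X_1)\big)\le\frac{2^{-j}\exp(-2\cdot3^j)}{n_j}.$$

Put

$$h=\sum_{j\ge1}3^j\,\nabla1_{A_j}.$$

Almost surely only finitely many terms are nonzero.

Let $J_n$ be the largest $j$ for which $1_{A_j}(X_t)$ is not constant over $0\le t\le n$, with $J_n=0$ if there is none. Then $|S_nh|\le2\cdot3^{J_n}$, and $P(J_n=j)\le nq_j$ for $j\ge1$. Also $S_nh=0$ when $J_n=0$. Hence $Ee^{S_nh}\le1+n\le e^n$. For $n_j\le n<n_{j+1}$,

$$P(|S_nh|>2\rho_n/j)\le P(J_n>j)\le2^{-j},$$

so $S_nh=o_P(\rho_n)$.

We check that $h\notin\mathcal N$. If $h=\nabla K-\psi$, then $S_nh=o_P(n)$ forces $\psi=0$, so $(S_nh)$ is tight. By the ergodic theorem, however, for each $j$ there is $t_j$ such that $1_{A_j}(X_{t_j})\ne1_{A_j}(X_0)$ with probability at least $\varepsilon/2$. On this event $S_{t_j}h$ is a finite sum $\sum_i3^ie_i$ with $e_i\in\{-1,0,1\}$ and $e_j\ne0$. The highest nonzero term dominates, so $|S_{t_j}h|\ge3^j/2$. This contradicts tightness.

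Apply Lemma 8. Summing (14) gives an expansion with remainder

$$\sigma_\theta S_nh+K_\theta(X_n)-K_\theta(X_0)=o_P(\rho_n).$$

For (B), choose $j(n)$ with $n\sum_{j>j(n)}q_j\le e^{-n}$. Move the contributions of $K_\theta$ and of the first $j(n)$ terms of $h$ into the boundary terms. The remainder then vanishes outside an event of probability at most $e^{-n}$.

(b) With $\chi$ as above, take

$$h(x,y)=\chi(y)-\int\chi(z)\,w(x,dz).$$

Then $|h|\le1$, $Eh^2>0$, and the $h(X_{t-1},X_t)$ are stationary ergodic martingale differences. By the martingale central limit theorem [1], $S_nh/\sqrt n$ converges in law to $N(0,Eh^2)$. So $S_nh+n\psi$ is not tight for any $\psi$, and $h\notin\mathcal N$.

Apply Lemma 8 and put $K_\theta$ in the boundary terms. The remainder is $\sigma_\theta S_nh$, and Azuma's inequality $P(|S_nh|>r)\le2e^{-r^2/(2n)}$ gives the bound. ∎

*Remark:* Smoothness in $\theta$ and a uniformly small remainder do not substitute for strong ergodicity. Let $\mathcal X=(\mathbb R/\mathbb Z)\times\mathbb R$, and let $\beta$ be irrational. Put

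$$h(\omega)=\sum_{j\ge1}8^j\big(\cos2\pi k_j(\omega+\beta)-\cos2\pi k_j\omega\big),$$

with positive integers $k_j,t_j$ chosen alternately, starting from $t_0=1$. Choose $k_j$ so that the $j$-th term is bounded by $4^{-j}/t_{j-1}$. Then choose $t_j>t_{j-1}$ so that $t_jk_j\beta$ is within $1/100$ of $1/2$ modulo 1.

For $\theta\in\mathbb R$, let $w_\theta$ move $(\omega,z)$ to $(\omega+\beta,z')$, where $z'$ is normal with mean $\theta(1+h(\omega))$ and variance $1+h(\omega)$. The kernel $w=w_0$ is ergodic, since its chain is a factor of the product of an irrational rotation and an i.i.d. sequence. We have

$$f_\theta=\theta z'-\frac{\theta^2}{2}-\frac{\theta^2}{2}h(\omega).$$

The remainder is $-\theta^2S_nh/2$. Since $h$ is a uniform limit of coboundaries of bounded functions, this remainder and its $\theta$-derivatives are $o(n)$, uniformly over all paths and bounded $\theta$. Yet $|S_{t_j}h|\ge8^j/2-1$ whenever the initial angle satisfies $|\cos2\pi k_j\omega|\ge1/2$, an event of probability $2/3$. As in the proof of (a), $h\notin\mathcal N$. Since $f_1+f_{-1}-2f_0=-1-h$, the model is not exponential with natural parameter $\theta$.

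## References

[1] P. Billingsley, "The Lindeberg–Lévy theorem for martingales," *Proc. Amer. Math. Soc.*, Vol. 12, pp. 788–792, 1961.

[2] A. Brown, J. S. Rosenthal and Q. Zhou, "Markov chain CLTs: resolving open problems," arXiv:2609.07819, 2026.

[3] D. Dolgopyat and O. Sarig, *Local limit theorems for inhomogeneous Markov chains*, arXiv:2109.05560, 2021.

[4] P. D. Feigin, "Conditional exponential families and a representation theorem for asymptotic inference," *Annals of Statistics*, Vol. 9, No. 3, pp. 597–603, 1981.

[5] H. Ito and S. Amari, "Geometry of information sources" (in Japanese), *Proc. of SITA88*, pp. 57–60, 1988.

[6] U. Küchler and M. Sørensen, *Exponential Families of Stochastic Processes*, Springer, 1997.

[7] K. Li, F. Vigolo and J. Zhang, "A Markovian and Roe-algebraic approach to asymptotic expansion in measure," arXiv:2008.12572, 2020.

[8] A. Marrakchi, "Strongly ergodic actions have local spectral gap," arXiv:1707.00438, 2017.

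[9] H. Nagaoka, "The exponential family of Markov chains and its information geometry," *Proc. of SITA2005*, 2005; arXiv:1701.06119.

[10] K. Nakagawa and F. Kanaya, "On the converse theorem in statistical hypothesis testing for Markov chains," *IEEE Trans. Inform. Theory*, Vol. 39, No. 2, pp. 629–633, 1993.

[11] M. Rosenblatt, "Uniform ergodicity and strong mixing," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, Vol. 24, pp. 79–84, 1972.

[12] K. Schmidt, *Cocycles on Ergodic Transformation Groups*, Macmillan of India, 1977.

[13] J. Takeuchi and A. R. Barron, "Asymptotically minimax regret by Bayes mixtures," *Proc. of the 1998 IEEE ISIT*, 1998.

[14] J. Takeuchi and H. Nagaoka, "On asymptotic exponential family of Markov sources and exponential family of Markov kernels," report, May 2017, revised August 2017.
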